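\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\partial}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\la}{\lessapprox}
\newcommand{\relu}{\mathrm{ReLU}^2}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1:}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[Optimal rates for planar obstacle problems]{The optimal convergence rate of two neural-network-based methods for planar obstacle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhao, Hao and Hu gave two schemes for the obstacle problem, based on two-layer networks with $N$ neurons, with an $H^1$ approximation rate $N^{-1/2}$ under a Barron norm assumption. For every planar problem with smooth data we prove the rate $N^{-s}$ for all $s<3/2$, with no assumption on the solution or its free boundary. Minimizers of both cost functions achieve this rate for sigmoid activations. For nondegenerate problems, so do the $\relu$ minimizers of the penalized cost function. The exponent $3/2$ cannot be improved by any activation function.
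\end{abstract}

\maketitle

\section{Introduction}

A membrane that is clamped along its edge and stretched over an obstacle settles in the position $u$ of least energy. The set where it touches the obstacle is not known in advance, and $\Delta u$ usually jumps across the boundary of this set. The jump is the main difficulty for numerical methods, and it persists however smooth the data are.

Zhao, Hao and Hu \cite{ZHH} proposed two methods, in one and two dimensions, that minimize the energy over two-layer networks with $N$ neurons. Method 1 lifts the network above the obstacle, and Method 2 uses a penalty with a parameter $\vep$. For the activation $\relu$, their Theorems 3.3 and 3.6 state that some network has $H^1$ error at most $CN^{-1/2}$ times the Barron norm $\int(1+|\xi|)^2|\hat u|\dif\xi$ of the solution, respectively of the penalized solution. A function for which this norm is finite is $C^2$. Thus, when $\Delta u$ jumps, the first norm is infinite and the second is unbounded as $\vep\to0$.

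Later work on obstacle problems has treated deep networks \cite{Cheng}, min-max formulations \cite{Alp} and recovery from point samples \cite{KMM}. The approximation theory of two-layer networks has also advanced. In the plane, functions in $H^r$, $1<r\le7/2$, are approximated at the rates $N^{-r/2}$ in $L^2$ and $N^{-(r-1)/2}$ in $H^1$ \cite{Pet,MSX,LMX}. For smooth data one has $u\in H^r$ for $r<5/2$ (see \cite{BK}), so these results give every exponent below $3/4$. This is the best unconditional rate that we know from the literature. Even on the variation space of $\relu$, the exponent in $H^1$ is only $5/4$ \cite{Sie}. Two questions remain:
\begin{itemize}
\item What is the best rate at which two-layer networks approximate $u$?
\item Do the minimizers of the two cost functions achieve it?
\end{itemize}

In one dimension $\relu$ networks are free-knot splines, whose theory is classical, so we work in the plane. We show that the optimal exponent is $3/2$. Theorem \ref{thm:rate} gives the $\relu$ rate $N^{-s}$ for every $s<3/2$. Theorems \ref{thm:m1} and \ref{thm:m2} give the same rate for minimizers: for both methods with sigmoid activations, and for Method 2 with $\relu$ if the problem is nondegenerate. Theorem \ref{thm:low} is a lower bound $cN^{-3/2}$ for arbitrary activations and weights. We assume $C^\infty$ data, which is more than is asked of the data in \cite{ZHH}. We assume no Barron bound and nothing about the free boundary, which can be very irregular even for such data \cite{Sch}.

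The exponent is suggested by Cand\`es and Donoho \cite{CD}, who found the $L^2$ rate $N^{-1/2}$ for ridgelet expansions of a jump along a smooth curve. Lower bounds for radial functions are due to Oskolkov \cite{Osk}. As in \cite{CD,Pet,MSX}, we build networks from the Radon transform. Our main task is to show that, for an arbitrary free boundary, the solution splits into parts whose Radon projections are nearly piecewise polynomials with few pieces. The starting point is a quantitative form of the analyticity of planar free boundaries, due qualitatively to Sakai \cite{Sak}; see also \cite{GP}. It uses reflection of the graph of a Schwarz function, as in \cite{Ver}, and the classical power sum argument for analytic varieties, as in \cite{HL}. The treatment of algebraic curves is in the spirit of \cite{Yom}, and the energy comparison goes back to Falk \cite{Falk}.

Section 2 describes the model and the networks. Section 3 contains the approximation lemmas, which are applied to the two methods in Section 4. The lower bound and an example are in Section 5.

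\section{The model and neural networks}

\subsection{The classical obstacle problem}
We write $B_R(x)$ for an open disc and $B_R=B_R(0)$. Throughout, $\Omega\subset\R^2$ is a bounded $C^\infty$ domain, $f,\phi\in C^\infty(\overline\Omega)$, and $\phi<0$ on $\p\Omega$. After a dilation, $\overline\Omega\subset B_1$. The solution $u$ minimizes
\[
J(v)=\int_\Omega\Big(\frac12|\nabla v|^2-fv\Big)\dif x
\quad\text{over}\quad \{v\in H^1_0(\Omega):v\ge\phi\}.
\]
It belongs to $C^{1,1}(\overline\Omega)$ \cite[Chapter 1]{Fr}. Put
\[
w=u-\phi,\qquad g=-\Delta\phi-f,\qquad I=\{w=0\},\qquad \mu=-\Delta u-f .
\]
The contact set $I$ is compact in $\Omega$, the function $u$ is smooth on $\overline\Omega\setminus I$, and $\mu=g-\Delta w=g\one_I\ge0$. Since $\mu w=0$, every $v\in H_0^1(\Omega)$ satisfies
\begin{equation}\label{energy}
J(v)-J(u)=\frac12\|\nabla(v-u)\|_{L^2}^2+\int_\Omega\mu(v-\phi)\dif x .
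\end{equation}
The problem is called \emph{nondegenerate} if $g>0$ on $I$. This condition still allows singular free boundary points, and we assume it only where stated.

By a \emph{solution with datum $p$} in a disc we mean a function $W\in C^{1,1}_{\rm loc}$ with $W\ge0$ and $\Delta W=p\one_{\{W>0\}}\le p$.

\begin{lem}\label{lem:basic}
Let $W$ be a solution in $B_R$ with a smooth datum $p$, where $\|p\|_{C^2(B_R)}\le L$, and let $R'<R$. With $C=C(R,R',L)$:
\begin{enumerate}
\item[(a)] $\|W\|_{C^{1,1}(B_{R'})}\le C(1+\inf_{B_{R'}}W)$.
\item[(b)] If $p\ge1/L$, then $|B_{R'}\cap\{0<W\le t^2\}|\le Ct$ for all $t>0$.
\item[(c)] If $x_0\in B_{R'}$ and $W(x_0)=0$, then $|\nabla p(x_0)|^2\le Cp(x_0)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) combines Harnack's inequality with the standard interior bound of the $C^{1,1}$ norm by $C(\|W\|_{L^\infty}+\|p\|_{C^1})$; see \cite[Chapter 2]{PSU}.

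For (b) we recall the argument of \cite{Caf}. We may assume that $t\le1$ and that the set is nonempty. Then (a) bounds $W$ in $C^{1,1}$ on a slightly larger disc, so $|\nabla W|^2\le CW$ in $B_{R'}$. In $\{W>0\}$ we have $\Delta\p_iW=\p_ip$, and elsewhere $\p_iW=0$. Testing with a cutoff times $\max(-t,\min(\p_iW,t))$ shows that the integral of $|D^2W|^2$ over $B_{R'}\cap\{W>0,\ |\nabla W|<t\}$ is at most $Ct$. On this set $2|D^2W|^2\ge p^2\ge L^{-2}$, and (b) follows.

For (c), take $x_0=0$ and $\nabla p(0)=(0,a)$ with $a\ge0$. For $\rho\le(R-R')/2$ put $y=x+(0,\rho/2)$. In the disc $|y|\le\rho$ we have $p\le ay_2+b$, where $b=p(0)-a\rho/2+C\rho^2$. The function
\[
Z=(|y|^2-\rho^2)(ay_2/8+b/4)
\]
vanishes on the boundary of this disc and has $\Delta Z=ay_2+b$. Hence $Z\le W$. At $x=0$ this gives $b\ge-a\rho/4$, that is, $p(0)\ge a\rho/4-C\rho^2$. Choose $\rho=ca$ with $c$ small, or let $\rho\to0$ if $a=0$.
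\end{proof}

\subsection{Neural network discretization}
Let $\Sigma_N$ be the set of networks
\[
U(x)=a_0+\sum_{j=1}^Na_j\sigma(\omega_j\cdot x+b_j),\qquad a_j,b_j\in\R,\quad\omega_j\in\R^2 .
\]
The activation is either $\relu(t)=t_+^2$ or a \emph{sigmoid}. By the latter we mean that $\sigma'$ is a Schwartz function with nonzero integral, as for $\tanh$ and the logistic function. As in \cite{ZHH}, the boundary condition is imposed by a factor $\zeta\in C^\infty(\overline\Omega)$ that is positive in $\Omega$ and has $\zeta=0$, $\nabla\zeta\ne0$ on $\p\Omega$.

We write $\hat v(\xi)=\int v(x)e^{-ix\cdot\xi}\dif x$. For a unit vector $\theta$, the Radon projection $R_\theta v(t)=\int v(t\theta+y\theta^\perp)\dif y$ has Fourier transform $\omega\mapsto\hat v(\omega\theta)$. For $v\in H^2(\R^2)$ supported in $B_1$, define
\[
[v]^2=\sup_{y\ne0}|y|^{-1}\|\Delta v(\cdot+y)-\Delta v\|_{L^2}^2 .
\]
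Taking $|y|=2$, and then averaging Plancherel's identity over $|y|\le1/\lambda$, gives
\begin{equation}\label{tail}
\|v\|_{H^2}\le C[v],\qquad \int_{|\xi|>\lambda}|\xi|^4|\hat v|^2\dif\xi\le C\lambda^{-1}[v]^2 .
\end{equation}
Fix a radial $k\in C_c^\infty(B_1)$ with $k\ge0$ and $\int k=1$, and let $k_h=h^{-2}k(\cdot/h)$. Since $|1-\hat k(\xi)|\le C\min(1,|\xi|^2)$, summing \eqref{tail} over dyadic annuli yields
\begin{equation}\label{moll}
\|v-k_h*v\|_{H^1}\le Ch^{3/2}[v],\qquad 0<h\le1 .
\end{equation}

\section{Approximation of the solution}

\subsection{The contact set for polynomial data}
We first show that, up to a very small area, the positivity set is bounded by an algebraic curve of low degree.

\begin{lem}\label{lem:alg}
Let $W$ be a solution in $B_4$ whose datum is a real polynomial with $|p-1|\le1/2$ on the ball of radius $4$ in $\mathbb C^2$. Let $D=\{W>0\}$ and $0<\eta<1/2$. There is an open set $E\subset D\cap B_1$ with $|(D\cap B_1)\setminus E|\le C\eta$ such that $\p E$ lies in the zero set of a nonzero real polynomial of degree at most $C\log(1/\eta)$. The constant $C$ is absolute.
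\end{lem}

\begin{proof}
It suffices to prove this with $B_c(x_0)$ in place of $B_1$, where $x_0\in B_1$ is any zero of $W$ and $c>0$ is absolute. Indeed, cover $B_1$ by boundedly many discs of radius $c/2$. Each of them lies in some $B_c(x_0)$ or meets $B_1$ in a subset of $D$. Take the union of the corresponding sets, intersect it with $B_1$, and multiply the polynomials.

Translate $x_0$ to $0$ and write $z=x_1+ix_2$. By Cauchy's estimates for $p$ and Lemma \ref{lem:basic}(a), $\|W\|_{C^{1,1}(B_1)}\le C$.

\step1 We construct a Schwarz function. For complex $|z|,|\xi|\le1$ put
\[
G(z,\xi)=\int_0^\xi p\Big(\frac{z+\xi'}2,\frac{z-\xi'}{2i}\Big)\dif\xi',\qquad H(z)=G(z,\bar z)-4\p_zW .
\]
Then $|\p_\xi G-1|\le1/2$. The function $H$ is Lipschitz, $H(0)=0$, and $\p_{\bar z}H=p-\Delta W=0$ in $D$. For $|z|\le c_1$, with $c_1$ small, the map $\xi\mapsto\xi-G(z,\xi)+H(z)$ is a $\frac12$-contraction of the closed unit disc and is Lipschitz in $z$. Its fixed point $S(z)$ is therefore Lipschitz. It is holomorphic in $D$ by the implicit function theorem. Off $D$ we have $\nabla W=0$, so $S(z)=\bar z$ there. Replacing $S$ by $S(c_1z)/c_1$ and dilating $D$, we may assume $c_1=1$.

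\step2 The curve $\{S(z)/z:|z|=1\}$ has length at most $C$, so its $t$-neighborhood has area at most $Ct$ for $t\le1$. Hence there is an $\alpha$ with $1/4\le|\alpha|\le1/2$ such that both $\alpha$ and $1/\bar\alpha$ have distance at least $1/C$ from this curve. Define
\[
X=(S-\alpha z)(z-\bar\alpha S),\qquad Y=(z+S)/2 .
\]
These functions are Lipschitz on $\overline B_1$ and holomorphic in $D$, and $|X|\ge c_0>0$ on $\p B_1$, with $c_0$ absolute. Off $D$ they are real:
\[
X=q(x):=|z-\bar\alpha\bar z|^2,\qquad Y=x_1 .
\]

The function $X$ cannot equal a constant of modulus less than $c_0$ on a component of $D\cap B_1$. Such a component would be compactly contained in $B_1$. The holomorphic functions $z+S$ and $i(z-S)$ would be real on its boundary, hence both constant, which is impossible.

Consequently, for nonreal $t$ with $|t|<c_0$, the equation $X=t$ has finitely many solutions in $B_1$, all in $D$. Counted with multiplicity, their number is the winding number $n$ of $X|_{\p B_1}$ about $0$, and $n\le C$. If $n=0$, the open mapping theorem shows that $D\cap B_1$ misses $\{|X|<c_0\}$. This set contains a fixed disc about $0$, and we take $E=\emptyset$. Assume now that $n\ge1$.

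\step3 For nonreal $t$ with $|t|<c_0$ and for $j\ge1$ put
\[
m_j(t)=\sum_{X(z)=t}Y(z)^j+\sum_{X(z)=\bar t}\overline{Y(z)}^{\,j}.
\]
These functions are bounded and continuous off the real axis. Let $\varphi\in C_c^\infty(\{|t|<c_0\})$. Both $\varphi(X)$ and $\varphi(\bar X)$ have compact support in $B_1$, so Stokes' theorem for Lipschitz functions gives
\[
\int_{B_1}d\big(\varphi(X)Y^j\big)\wedge dX-d\big(\varphi(\bar X)\bar Y^j\big)\wedge d\bar X=0 .
\]
Off $D$ the two terms cancel almost everywhere, because $X$ and $Y$ are real there. In $D$ we use holomorphy and the area formula, and obtain
\[
0=\int_{D\cap B_1}\big(\varphi_{\bar t}(X)Y^j+\varphi_{\bar t}(\bar X)\bar Y^j\big)|X'|^2\dif x=\int\varphi_{\bar t}\,m_j\dif A(t).
\]
By Weyl's lemma, $m_j$ extends holomorphically to $|t|<c_0$. By Newton's identities, so do the coefficients of the monic polynomial
\[
\Pi(t,y)=\prod_{X(z)=t}\big(y-Y(z)\big)\prod_{X(z)=\bar t}\big(y-\overline{Y(z)}\big)
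\]
of degree $2n$ in $y$. They are bounded by $C$ and are real for real $t$. We have $\Pi(X,Y)=0$ wherever $X$ is nonreal and $|X|<c_0$, and these points are dense in $D\cap\{|X|<c_0\}$. Choose $c<1$ with $q\le c_0/2$ on $\overline B_c$. By continuity,
\[
F(x):=\Pi(q(x),x_1)\quad\text{vanishes on }\p D\cap\overline B_c .
\]

\step4 Truncate the Taylor series of $\Pi$ in $t$ at order $d$. This gives a real polynomial $P$ of degree at most $2d+2n$ with $|F-P|\le\delta:=C2^{-d}$ on $\overline B_c$. Let
\[
E=D\cap B_c\cap\{|P|>2\delta\}.
\]
Then $\p E\subset\p B_c\cup\{P^2=4\delta^2\}$, and $E$ is empty if $P^2\equiv4\delta^2$. On $(D\cap B_c)\setminus E$ we have $|F|\le3\delta$. Since $\Pi$ is monic, the image of this set under $x\mapsto(q(x),x_1)$ has area at most $C\delta^{1/(2n)}$. This map is at most two-to-one. As $q\ge|x|^2/4$, its Jacobian $|\p_2q|$ exceeds $\delta^{1/(4n)}$ outside a strip of width $C\delta^{1/(4n)}$. Thus $|(D\cap B_c)\setminus E|\le C\delta^{1/(4n)}$. Finally take $d$ to be a large multiple of $\log(1/\eta)$.
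\end{proof}

A \emph{block} is a product $V=bW$, where $0\le b\in C_c^\infty(B_1)$, $W$ is a solution in $B_4$ with a polynomial datum $p$, and one of the following holds:
\begin{enumerate}
\item[(i)] $W>0$ on $\overline B_1$;
\item[(ii)] $W$ has a zero in $\overline B_1$, and for some $A>0$ we have $|p/A-1|\le1/2$ on the ball of radius $4$ in $\mathbb C^2$.
\end{enumerate}
In the next lemma the constants depend on the block only through upper bounds for $\|W\|_{C^{1,1}(B_4)}$ and for the $C^j(B_4)$ norms of $b$ and $p$. In particular they do not depend on $A$.

\begin{lem}\label{lem:block}
Every block has the following properties.
\begin{enumerate}
\item[(a)] $[V]\le C$.
\item[(b)] $\int_{\{W=0\}}V(x-y)\dif x\le C|y|^3$ for $|y|\le1$.
\item[(c)] Let $0<\tau<1$, $m=\lceil4/\tau\rceil$ and $0<\eta<1/2$. Each $R_\theta V$ is uniformly within $C_\tau\eta$ of a piecewise polynomial of degree less than $m$, supported in $[-1,1]$, with at most $C_\tau\eta^{-\tau}$ knots.
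\end{enumerate}
\end{lem}

\begin{proof}
Let $D=\{W>0\}$. For any smooth $b$,
\begin{equation}\label{lap}
\Delta(bW)=bp\one_D+2\operatorname{div}(W\nabla b)-W\Delta b .
\end{equation}

\step1 In case (i), $\Delta V$ is Lipschitz and $b$ vanishes to infinite order on $\{W=0\}$. This gives (a) and (b). In case (ii), apply Lemma \ref{lem:basic}(a),(b) to $W/A$ in $B_3$. It shows that the points of $D\cap B_2$ within distance $t$ of $\{W=0\}\cap B_2$ form a set of area at most $Ct$. On this set $W\le Ct^2$, which gives (b). Also, $\one_D(x+y)\ne\one_D(x)$ only on a subset of $B_1$ of area at most $C|y|$ when $|y|\le1$. The last two terms of \eqref{lap} are Lipschitz, so (a) follows.

\step2 Let $E=B_1$ in case (i). In case (ii) let $E$ be given by Lemma \ref{lem:alg} for $W/A$. Use coordinates $x=t\theta+y\theta^\perp$. Then $\p E\subset\{P(t,y)=0\}$, where $P$ has degree $d\le C\log(1/\eta)$. We may take $P$ square-free and divisible by $1-|x|^2$. Choose $y_\pm\in\pm[2,3]$ with $P(\cdot,y_\pm)\not\equiv0$. Let $T$ consist of $\pm1$ and the real parts of the complex zeros of four nonzero polynomials in $t$: the two polynomials $P(\cdot,y_\pm)$, and the leading coefficient and discriminant of $P$ in $y$. Then $\#T\le Cd^2$.

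Let $t_0\in(-1,1)\setminus T$ and $\varrho=\dist(t_0,T)$. In the complex disc $|t-t_0|<\varrho$, the roots $y_i(t)$ of $P(t,\cdot)$ are simple, are holomorphic, and omit the values $y_\pm$. If $|y_i(t_0)|\le1$, Schottky's theorem bounds $y_i$ by an absolute constant on $|t-t_0|\le\varrho/2$. Hence $|y_i^{(j)}(t_0)|\le C_j\varrho^{-j}$.

For real $t$ near $t_0$, the set $E$ is, up to a null set, a union of bands between real roots of this kind. Thus, for smooth $a$, the function $R_\theta(a\one_E)$ is a signed sum of at most $2d$ terms $\int_0^{y_i(t)}a(t,y)\dif y$. By the chain rule,
\begin{equation}\label{deriv}
|\p_t^jR_\theta(a\one_E)(t)|\le C_jd\,\|a\|_{C^j}\dist(t,T)^{-j},\qquad t\in(-1,1)\setminus T .
\end{equation}

\step3 Let $\p_t^{-1}$ denote integration from $-1$. By \eqref{lap},
\[
R_\theta(bW)=\p_t^{-2}R_\theta(bp\one_D)+2\p_t^{-1}R_\theta(W\p_tb)-\p_t^{-2}R_\theta(W\Delta b).
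\]
The same identity applies to the projections in the last two terms. After $m$ iterations,
\[
R_\theta V=\sum_{j=2}^{2m}\p_t^{-j}R_\theta(a_j\one_D)+\sum_{j=m}^{2m}\p_t^{-j}R_\theta(b_jW),
\]
where $a_j,b_j\in C_c^\infty(B_1)$ have bounded $C^m$ norms. Replace $D$ by $E$ on the right, and call the result $F$. On $[-1,1]$ we have $|F-R_\theta V|\le C\eta$ and $|F'|\le C$. By \eqref{deriv}, $|F^{(m)}|\le Cd\dist(\cdot,T)^{-m}$ off $T$.

In each gap of $T\cap[-1,1]$, put knots at both ends, at the midpoint, and at the distances $\eta(1+\eta^{\tau/2})^i$, $i\ge0$, from the nearer end. The total number of knots is at most $Cd^2\eta^{-\tau/2}\log(1/\eta)\le C\eta^{-\tau}$. On the intervals adjacent to $T$, approximate $F$ by constants, with error $C\eta$. On the other intervals use Taylor polynomials, with error $Cd\eta^{m\tau/2}\le C\eta$.
\end{proof}

\subsection{Decomposition of the solution}
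From now on $0<\tau<1/100$ is fixed, $M$ is large, and $\rho=M^{-\tau}$. Constants $C$ may depend on $\tau$, the data, $\zeta$ and $\sigma$, but not on $M$. We write $X\la Y$ if $X\le CM^{c\tau}Y$, where $c$ is an \emph{absolute} constant. In particular $\log M\la1$.

Let $v$ be supported in $B_1$ with $|v|\le C$, and let $K\ge1$. We call $v$ \emph{$K$-simple} if each $R_\theta v$ is uniformly within $CM^{-30}$ of a compactly supported piecewise polynomial of degree at most $C$ with at most $K$ knots. By Taylor's formula on intervals of length $\rho$, functions in $C_c^\infty(B_1)$ whose derivatives are bounded independently of $M$ are $K$-simple with $K\la1$.

\begin{lem}\label{lem:dec}
In $\Omega$ we can write
\[
u/\zeta=v_0+\sum_rv_r+v_*,
\]
where $r$ runs over the numbers $2^{-j}$ in $[M^{-1/2},1]$, and:
\begin{enumerate}
\item[(a)] $v_0\in C_c^\infty(B_1)$ does not depend on $M$, and $\zeta v_0\ge\phi$ with equality on $I$.
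\item[(b)] $v_r\ge0$, $[v_r]\la r^2$, and $v_r$ is $K$-simple with $K\la1/r$.
\item[(c)] $\int_\Omega\mu(x)\zeta(x)v_r(x-y)\dif x\la r^4|y|^3+M^{-9}$ for $|y|\le\rho r$.
\item[(d)] $\|v_*\|_{H^1}+\|v_*\|_{L^\infty}\la M^{-3/2}$.
\end{enumerate}
For a nondegenerate problem, $v_r=0$ for $r<1$, and \textup{(d)} holds with $M^{-10}$.
\end{lem}

\begin{proof}
\step1 We reduce to polynomial data. Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $I$. In the nondegenerate case take $\supp\chi\subset\{g>0\}$. The function $(\phi+(1-\chi)w)/\zeta$ is smooth on $\overline\Omega$, because its numerator is smooth and vanishes on $\p\Omega$. Let $v_0\in C_c^\infty(B_1)$ be an extension of it. Then (a) holds, and it remains to decompose $\chi w/\zeta$.

Choose $0\le\psi\in C_c^\infty(B_1)$ whose translates by $\mathbb Z^2$ sum to $1$. Consider the $O(\rho^{-2})$ points $a_0\in\rho\mathbb Z^2$ within distance $\rho$ of $\supp\chi$. For each of them let $\tilde g$ be the Taylor polynomial of $g$ at $a_0$ of degree $\lceil10/\tau\rceil$; if this is zero, let $\tilde g=M^{-10}$. Let $\tilde w$ be the solution in $B_{10\rho}(a_0)$ with datum $\tilde g$ and boundary values $w$. The variational inequalities and the comparison principle give, on this disc,
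\begin{equation}\label{stab}
\|w-\tilde w\|_{H^1}+\|w-\tilde w\|_{L^\infty}\le C\|g-\tilde g\|_{L^\infty}\le CM^{-10}.
\end{equation}
Put
\[
W(x)=\tilde w(a_0+\rho x),\quad p(x)=\rho^2\tilde g(a_0+\rho x),\quad b(x)=\psi(x)\,(\chi/\zeta)(a_0+\rho x).
\]
Then $W\le C$ is a solution in $B_{10}$. Its datum $p\not\equiv0$ has bounded degree and bounded coefficients. The sum $\sum_{a_0}(bW)((x-a_0)/\rho)$ differs from $\chi w/\zeta$ by $\la M^{-10}$ in $H^1$ and $L^\infty$. We put this difference into $v_*$.

\step2 Fix $a_0$. Call $a\in r\mathbb Z^2\cap B_2$ \emph{bad at scale $r$} if $W$ has a zero $x_0\in\overline B_r(a)$, but there is no $A>0$ with $|p/A-1|\le1/2$ on the complex ball of radius $4r$ about $a$. We claim:
\begin{equation}\label{bad}
\begin{gathered}
\text{there are at most $C/r$ bad points, and for each of them}\\
\text{$r^{-2}p(a+r\,\cdot)$ has bounded coefficients and }\|r^{-4}W(a+r\,\cdot)\|_{C^{1,1}(B_4)}\le C .
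\end{gathered}
\end{equation}

Let $a$ be bad. No negative $A$ works either, since $p(x_0)\ge0$. Hence for each $x\in B_r(a)$ with $p(x)\ne0$ there is a multi-index $\alpha\ne0$ with
\begin{equation}\label{small}
|p(x)|<(30r)^{|\alpha|}|\p^\alpha p(x)| .
\end{equation}
Otherwise Taylor's formula would give $|p/p(x)-1|\le e^{1/3}-1<1/2$ within complex distance $5r$ of $x$. By \eqref{small}, some derivative $Q$ of $p$, possibly $p$ itself, satisfies $|Q(x)|<30r|\p_iQ(x)|$ for some $i$. On a line parallel to the $x_i$-axis, this inequality holds only within distance $Cr$ of the complex zeros of the restriction of $Q$. So the discs $B_r(a)$ with bad centers cover an area of at most $Cr$. They have bounded overlap, which gives the count.

Next, \eqref{small} gives $|p(x)|\le Cr|\nabla p(x)|+Cr^2$. Since $|x-x_0|\le2r$, the same bound holds at $x_0$ with a larger constant. Lemma \ref{lem:basic}(c) then yields $|\nabla p(x_0)|\le Cr$ and $p(x_0)\le Cr^2$. This bounds the coefficients, and Lemma \ref{lem:basic}(a) completes the proof of \eqref{bad}.

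\step3 Define
\[
\pi_r=\sum_{a\text{ bad at scale }r}\psi\Big(\frac{\cdot-a}r\Big),\qquad b_r=b\prod_{r<r'\le1}\pi_{r'},
\]
where $r'$ is dyadic. Since $0\le\pi_{r'}\le1$ and $\sum_{r'>r}1/r'\le1/r$, Leibniz' rule gives $|\p^\alpha b_r|\le C_\alpha r^{-|\alpha|}$. If $r_0$ is the smallest of our scales, then
\[
bW=\sum_r\ \sum_{a\text{ not bad at scale }r}\psi\Big(\frac{\cdot-a}r\Big)b_rW\ +\ \pi_{r_0}b_{r_0}W .
\]
By \eqref{bad}, the last term has $C^1$ norm at most $Cr_0^3\le CM^{-3/2}$. We put it into $v_*$, and (d) follows.

A term with $r<1$ vanishes unless $a$ is within distance $3r$ of a bad point at scale $2r$. Hence there are at most $C/r$ nonzero terms at scale $r$. Each has the form $r^4V((\cdot-a)/r)$, where $V$ is a block with uniform bounds. This follows from \eqref{bad} for $r<1$, and from Lemma \ref{lem:basic}(a) for $r=1$.

Return to the original variables, and let $v_r$ be the sum of these terms over $a$ and $a_0$. It consists of at most $C\rho^{-2}/r\le CM$ nonnegative functions
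\[
v(x)=r^4V\big((x-x_v)/(\rho r)\big),
\]
whose supports have bounded overlap. Each has $[v]^2\le Cr^8(\rho r)^{-3}\la r^5$, so $[v_r]^2\la r^4$. Lemma \ref{lem:block}(c) with $\eta=M^{-31}$ gives the rest of (b).

\step4 For one such $v$ and $|y|\le\rho r$, put $Z=\zeta\,v(\cdot-y)$ and $\tilde\mu=\tilde g-\Delta\tilde w=\tilde g\one_{\{\tilde w=0\}}$. On the support of $Z$ we have $|\tilde g|\la r^2$. By Lemma \ref{lem:block}(b) and scaling, $\int\tilde\mu Z\la r^5|y|^3$. Since $\|Z\|_{H^1}\le C$, \eqref{stab} gives
\[
\Big|\int(\mu-\tilde\mu)Z\Big|=\Big|\int(g-\tilde g)Z+\nabla(w-\tilde w)\cdot\nabla Z\Big|\le CM^{-10}.
\]
Summing over the terms of $v_r$ proves (c).

In the nondegenerate case, $\tilde g(a_0+\rho x)=g(a_0)+O(\rho)$ for complex $|x|\le6$, and $g(a_0)\ge1/C$. So there are no bad points, and the last assertion follows.
\end{proof}

\subsection{From projections to networks}

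\begin{lem}\label{lem:net}
Let $v\in H^2(\R^2)$ be supported in $B_1$, with $|v|\le C$.
\begin{enumerate}
\item[(a)] Let $\sigma=\relu$ and $1\le\Lambda\le M$. There is a network $U$ with $\la\Lambda^2$ neurons such that
\[
\|v-U\|_{H^l(B_1)}\le C\Lambda^{l-5/2}([v]+M^{-5}),\qquad l=0,1,2 .
\]
If $v$ is $K$-simple, then $\la K\Lambda$ neurons suffice.
\item[(b)] Let $\sigma$ be a sigmoid, let $v$ be $K$-simple, and let $M^{-2}\le h\le1$. There is a network $U$ with $\la K/h$ neurons such that $\|k_h*v-U\|_{C^1(B_1)}\le CM^{-5}$.
\end{enumerate}
\end{lem}

\begin{proof}
In case (a) put $h=0$ and $k_0*v=v$. In case (b) put $\Lambda=M^\tau/h\le M^3$. In both cases we may neglect errors of size $O(M^{-15})$.

\step1 We choose the directions. Take a smooth even partition of unity $\sum\varphi_\lambda=1$ on $\R$, indexed by $\lambda=1,2,4,\dots$. Here $\supp\varphi_1\subset[-2,2]$, and for $\lambda\ge2$ the function $\varphi_\lambda=\varphi(\cdot/\lambda)$ is supported in $\lambda/2\le|\omega|\le2\lambda$. Define real functions $F_{\lambda,\theta}$ by
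\[
\hat F_{\lambda,\theta}(\omega)=\tfrac12|\omega|\varphi_\lambda(\omega)\hat k(h\omega\theta)\hat v(\omega\theta).
\]
With $\theta=(\cos\vartheta,\sin\vartheta)$, Fourier inversion in polar coordinates reads
\[
k_h*v(x)=\sum_\lambda\frac1{2\pi}\int_0^{2\pi}F_{\lambda,\theta}(\theta\cdot x)\dif\vartheta .
\]
The terms with $\lambda>\Lambda$ are within the allowed error. This follows from \eqref{tail} in case (a), and from the rapid decay of $\hat k$ in case (b).

For $\lambda\le\Lambda$, let $n_\lambda$ be the least odd integer above $40\lambda\log M$, and let $\Theta_\lambda$ be a set of $n_\lambda$ equally spaced directions. If $x,x'\in B_1$ and $|\omega|\le2\lambda$, the periodic entire function $\vartheta\mapsto e^{i\omega\theta\cdot(x-x')}$ is bounded by $e^{5\lambda}$ for $|\operatorname{Im}\vartheta|\le1$. Its mean over the circle and its mean over $\Theta_\lambda$ therefore differ by at most $Ce^{5\lambda-n_\lambda}\le CM^{-35}$. The same holds for its first two derivatives in $x$, with an extra factor $\lambda^2$. Since $\hat k$ is radial, it remains, up to an error $C\Lambda^4M^{-35}$ in $C^2(B_1)$, to approximate
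\begin{equation}\label{ridge}
\sum_{\lambda\le\Lambda}\frac1{n_\lambda}\sum_{\theta\in\Theta_\lambda}F_{\lambda,\theta}(\theta\cdot x).
\end{equation}
The quadrature estimate also applies to $|\hat v(\omega\theta)|^2=\iint v(x)v(x')e^{i\omega\theta\cdot(x-x')}\dif x\dif x'$. Together with \eqref{tail}, it gives in case (a)
\begin{equation}\label{profile}
\frac1{n_\lambda}\sum_{\theta\in\Theta_\lambda}\|F_{\lambda,\theta}\|_{L^2}^2\le C\lambda^{-4}[v]^2+C\lambda^3M^{-35}\le C\lambda^{-4}([v]+M^{-5})^2 .
\end{equation}

\step2 Suppose that $v$ is $K$-simple. Let $P$ be the piecewise polynomial that approximates $R_\theta v$, and let $T_\theta$ be its set of knots. Let $\hat\psi$ range over a bounded subset of $C^\infty(\R)$, with support in $1/2\le|\omega|\le2$, and put $\psi_\lambda=\lambda\psi(\lambda\,\cdot)$. Then
\begin{equation}\label{sparse}
|\psi_\lambda*R_\theta v(t)|\le CM^{-30}\quad\text{if }\dist(t,T_\theta)\ge\delta:=M^\tau/\lambda .
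\end{equation}
Indeed, $P$ is bounded, and on $(t-\delta,t+\delta)$ it agrees with a polynomial $Q$ of degree $m\le C$. Hence $|(P-Q)(t+y)|\le C(|y|/\delta)^m$ for $|y|\ge\delta$. All moments of $\psi$ vanish, so $\psi_\lambda*Q=0$ and
\[
|\psi_\lambda*P(t)|\le C\int_{|y|\ge M^\tau}|y|^m|\psi(y)|\dif y\le CM^{-30}.
\]

\step3 We prove (a). Let $L=\max_{\lambda\le\Lambda}n_\lambda$, so that $2\Lambda\le L\la\Lambda$. For $F=F_{\lambda,\theta}$ define $e=e_{\lambda,\theta}$ by
\[
\hat e(\omega)=\sum_{j\ne0}\Big(\frac{\omega-2\pi jL}{\omega}\Big)^3\hat F(\omega-2\pi jL).
\]
The terms have disjoint supports in $|\omega|\ge\pi L$, and
\[
\|e^{(l)}\|_{L^2}\le CL^{l-3}\lambda^3\|F\|_{L^2},\qquad l=0,1,2 .
\]
By Poisson summation, $(F+e)'''=L^{-1}\sum_jF'''(j/L)\delta_{j/L}$. Thus on $[-1,1]$
\begin{equation}\label{spline}
(F+e)(t)=\text{a quadratic polynomial}+\frac1{2L}\sum_{|j|<L}F'''(j/L)\,(t-j/L)_+^2 .
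\end{equation}
Replace each $F$ in \eqref{ridge} by $F+e$. The quadratic parts add up to one quadratic polynomial in $x$, which needs six neurons on $B_1$. We obtain a network with at most $6+2L\sum n_\lambda\la\Lambda^2$ neurons.

To bound the error, fix a Schwartz function $\Xi$ with $|\Xi|\ge1$ on $B_1$ and $\supp\hat\Xi\subset B_1$. The function $\Xi(x)e^{(l)}_{\lambda,\theta}(\theta\cdot x)$ has $L^2$ norm at most $C\|e^{(l)}_{\lambda,\theta}\|_{L^2}$. Its spectrum lies within distance $1$ of $\{\omega\theta:|\omega|\ge\pi L\}$. The lines $\R\theta$, $\theta\in\Theta_\lambda$, meet at angles of at least $\pi/n_\lambda\ge\pi/L$, so these spectra are disjoint. By orthogonality and \eqref{profile},
\[
\Big\|\frac1{n_\lambda}\sum_{\theta\in\Theta_\lambda}e_{\lambda,\theta}(\theta\cdot x)\Big\|_{H^l(B_1)}\le CL^{l-3}\lambda^{1/2}([v]+M^{-5}).
\]
Summing over $\lambda\le\Lambda$ gives the error bound.

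If $v$ is $K$-simple and $\lambda\ge2$, then $F'''=\lambda^4\psi_\lambda*R_\theta v$ with $\psi$ as in Step 2. By \eqref{sparse} we may delete from \eqref{spline} all terms with $\dist(j/L,T_\theta)\ge M^\tau/\lambda$, at a cost of $CM^{-26}$ in $C^{1,1}$. At most $CKLM^\tau/\lambda$ terms remain for each direction. This count also holds for $\lambda=1$ without deleting anything. Multiplying by $n_\lambda$ and summing gives $\la K\Lambda$ neurons.

\step4 We prove (b). Let $\nu=C_\sigma\lambda$, where $C_\sigma\ge1$ is so large that $\widehat{\sigma'}$ has no zero in $[-3/C_\sigma,3/C_\sigma]$. For $F=F_{\lambda,\theta}$ define $G$ by $\hat G(\omega)=i\omega\hat F(\omega)/\widehat{\sigma'}(\omega/\nu)$. Then $|G^{(m)}|\le C_m\lambda^{m+3}$ and
\[
F'(t)=\int_\R G(y)\,\nu\sigma'(\nu(t-y))\dif y .
\]
The $m$th derivative of the integrand has $L^1$ norm at most $C_m\lambda^{m+3}$. By the Euler--Maclaurin formula, the trapezoidal rule with step $1/L$, where now $L=M^\tau\lambda$, has error at most $C_m\lambda^3M^{-m\tau}$. Taking $m$ large, we get
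\[
F'(t)=\frac1L\sum_jG(j/L)\,\nu\sigma'(\nu(t-j/L))+O(M^{-20}).
\]
For $|t|\le1$, the terms with $|j/L|>1+M^\tau$ contribute $O(M^{-20})$, because $\sigma'$ decays rapidly. For $\lambda\ge2$ we have $G=\lambda^2\psi_\lambda*R_\theta v$ with $\psi$ as in Step 2; the bounds are uniform in $h\lambda$ since $\hat k$ is a Schwartz function. Hence the terms with $\dist(j/L,T_\theta)\ge M^\tau/\lambda$ also contribute $O(M^{-20})$.

For every $\lambda$, at most $CKM^{2\tau}$ terms remain. Integrating from $0$ to $t$ gives a network of that size within $CM^{-20}$ of $F$ in $C^1([-1,1])$. Substituting in \eqref{ridge} uses at most $CKM^{2\tau}\sum n_\lambda\la K/h$ neurons.
\end{proof}

\section{Convergence rates of the two schemes}

A network with $\la M$ neurons belongs to $\Sigma_N$ if $N$ is large and $M=N^{1-c\tau}$, for a suitable absolute $c$. We always choose $M$ in this way. Since $\tau$ is arbitrarily small, a bound $\la M^{-a}$ then gives $CN^{-a'}$ for any $a'<a$. Small values of $N$ are absorbed into the constant.

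\subsection{Method 1}

\subsubsection{Scheme setup}
For $U\in\Sigma_N$, the first method of \cite{ZHH} uses
\[
\delta_U=\sup_\Omega\Big(\frac\phi\zeta-U\Big)_+,\qquad F_1(U)=J\big((U+\delta_U)\zeta\big).
\]
The trial function $(U+\delta_U)\zeta$ lies above the obstacle, and $F_1$ is minimized over $\Sigma_N$.

\subsubsection{Approximation rate}
Method 2 uses the trial functions $U\zeta$. Since $U+\delta_U$ is again in $\Sigma_N$, the following theorem applies to both methods.

\begin{thm}\label{thm:rate}
Let $\Omega,f,\phi,\zeta$ be as in Section 2, and let $\sigma=\relu$. For every $s<3/2$ there is a constant $C$ such that for each $N\ge1$ some $U\in\Sigma_N$ satisfies
\[
\|(U+\delta_U)\zeta-u\|_{H^1(\Omega)}\le CN^{-s}.
\]
\end{thm}

\begin{proof}
Use Lemma \ref{lem:dec}. Apply Lemma \ref{lem:net}(a) to $v_r$ with $\Lambda=Mr$. This takes $\la M$ neurons, and the error $e_r$ satisfies
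\[
\|e_r\|_{H^l(B_1)}\la r^2(Mr)^{l-5/2},\qquad l=0,1,2 .
\]
By Agmon's inequality $\|e\|_{L^\infty}^2\le C\|e\|_{L^2}\|e\|_{H^2}$, both $\|e_r\|_{H^1}$ and $\|e_r\|_{L^\infty}$ are $\la r^{1/2}M^{-3/2}$. Treat $v_0$ in the same way as $v_1$, and discard $v_*$. There are $O(\log M)$ scales, so the sum $U$ of these networks has $\la M$ neurons, and
\begin{equation}\label{best}
\|U-u/\zeta\|_{H^1(\Omega)}+\|U-u/\zeta\|_{L^\infty(\Omega)}\la M^{-3/2}.
\end{equation}
Finally, $u\ge\phi$ implies $\delta_U\le\|U-u/\zeta\|_{L^\infty}$.
\end{proof}

For a nondegenerate problem only the scale $r=1$ occurs. The same network then also satisfies
\begin{equation}\label{bestL2}
\|U-u/\zeta\|_{L^2(\Omega)}\la M^{-5/2}.
\end{equation}

\subsubsection{Convergence theorem}
The last term of \eqref{energy} is linear in the error. To obtain the optimal rate for minimizers we must make it of order $N^{-3}$ while staying above the obstacle. The infimum of $F_1$ need not be attained, so we state the result for an arbitrary network.

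\begin{thm}\label{thm:m1}
Let $\sigma$ be a sigmoid and $s<3/2$. There is a constant $C$ such that for all $N\ge1$ and all $U\in\Sigma_N$,
\[
\|(U+\delta_U)\zeta-u\|_{H^1(\Omega)}^2\le C\Big(N^{-2s}+F_1(U)-\inf_{\Sigma_N}F_1\Big).
\]
\end{thm}

\begin{proof}
By \eqref{energy} and Poincar\'e's inequality, the left side is at most $C(F_1(U)-J(u))$. It therefore suffices to show that
\begin{equation}\label{gap}
\inf_{\Sigma_N}F_1-J(u)\le CN^{-2s}.
\end{equation}
Put $h_r=\rho/(Mr)$, so that $M^{-2}\le h_r\le\rho r$, and let
\[
V=v_0+\sum_rk_{h_r}*v_r .
\]
Since $k$ and $v_r$ are nonnegative, $\zeta V\ge\phi$. By \eqref{moll} and Lemma \ref{lem:dec},
\begin{align*}
\|V-u/\zeta\|_{H^1(\Omega)}&\la M^{-3/2}+\sum_rr^2h_r^{3/2}\la M^{-3/2},\\
\int_\Omega\mu(\zeta V-\phi)\dif x&\la\sum_r(r^4h_r^3+M^{-9})\la M^{-3}.
\end{align*}
Lemma \ref{lem:net}(b) approximates each $k_{h_r}*v_r$ with $\la1/(rh_r)\la M$ neurons. For the smooth part, take $h=1/M$ and apply the lemma to $2v_0-k_h*v_0$. The convolution of this function with $k_h$ differs from $v_0$ by $O(h^4)$ in $C^1$.

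We obtain a network $U'$ with $\la M$ neurons and $\|U'-V\|_{C^1(B_1)}\le CM^{-4}$. In particular $\delta_{U'}\le CM^{-4}$. Now \eqref{energy} gives $F_1(U')-J(u)\la M^{-3}$, which proves \eqref{gap}.
\end{proof}

\subsection{Method 2}

\subsubsection{The penalized functional}
Let $\beta_1$ be convex and Lipschitz on $\R$, zero on $(-\infty,0]$ and positive on $(0,\infty)$. The explicit penalty of \cite{ZHH} has these properties. The second method minimizes
\[
F_2(U)=J(U\zeta)+\int_\Omega\mathcal B_\vep(\phi-U\zeta)\dif x,\qquad \mathcal B_\vep(t)=\int_0^t\beta_1(y/\vep)\dif y .
\]
For $a\ge0$ let $\mathcal B^*(a)=\sup_t(at-\mathcal B_1(t))$. This function is finite and nondecreasing, and $\mathcal B^*(0)=0$. Define
\[
\mathcal G(v)=\frac12\|\nabla(v-u)\|_{L^2}^2+\int_\Omega\big[\mathcal B_\vep(\phi-v)-\mu(\phi-v)+\vep\mathcal B^*(\mu)\big]\dif x .
\]
The bracket is nonnegative, because $\mathcal B_\vep(t)=\vep\mathcal B_1(t/\vep)$. By \eqref{energy}, $F_2(U)-\mathcal G(U\zeta)$ does not depend on $U$. Hence for all $U,U'\in\Sigma_N$,
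\begin{equation}\label{cea}
\frac12\|\nabla(U\zeta-u)\|_{L^2}^2\le F_2(U)-\inf_{\Sigma_N}F_2+\mathcal G(U'\zeta).
\end{equation}

\subsubsection{Convergence theorem}

\begin{thm}\label{thm:m2}
Let $s<3/2$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\sigma$ is a sigmoid and $0<\vep\le N^{-3}$;
\item[(b)] $\sigma=\relu$, the problem is nondegenerate, and $\vep=N^{-2}$.
\end{enumerate}
Then, with $C$ independent of $N$ and $\vep$, every $U\in\Sigma_N$ satisfies
\[
\|U\zeta-u\|_{H^1(\Omega)}^2\le C\Big(N^{-2s}+F_2(U)-\inf_{\Sigma_N}F_2\Big).
\]
\end{thm}

\begin{proof}
By \eqref{cea} we need one $U'\in\Sigma_N$ with $\mathcal G(U'\zeta)\le CN^{-2s}$. If $v\ge\phi$, then $\mathcal G(v)\le J(v)-J(u)+C\vep$. So case (a) follows from \eqref{gap}.

In case (b) we lower the solution by the amount that the penalty prefers. Let $\chi$ be as in the proof of Lemma \ref{lem:dec}, and put $\gamma=\chi\beta_1^{-1}(g)/\zeta$. This function is Lipschitz, since $\beta_1^{-1}$ is concave on $(0,\infty)$ and $g>0$ on $\supp\chi$. For $h=M^{-1/2}$ and $\tilde\gamma=k_h*\gamma$ we have
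\[
\|\gamma-\tilde\gamma\|_{H^l}\le CM^{(l-1)/2}\quad(l=0,1),\qquad [\tilde\gamma]^2\le C\|\tilde\gamma\|_{H^2}\|\tilde\gamma\|_{H^3}\le CM^{3/2}.
\]
Lemma \ref{lem:net}(a) with $\Lambda=M^{1/2}$ gives a network with $\la M$ neurons that is within $CM^{(l-1)/2}$ of $\gamma$ in $H^l(B_1)$, $l=0,1$. Subtract $\vep$ times this network from the one in \eqref{best} and \eqref{bestL2}. As $\vep\le M^{-2}$, the result $U'$ satisfies
\[
v:=U'\zeta=u-\vep\zeta\gamma+e,\qquad\|e\|_{H^l(\Omega)}\la M^{l-5/2}\quad(l=0,1).
\]

On $I$ we have $\phi-v=\vep\beta_1^{-1}(\mu)-e$. As a function of $\phi-v$, the bracket in $\mathcal G$ vanishes together with its derivative at $\vep\beta_1^{-1}(\mu)$, and its second derivative is at most $C/\vep$. So the bracket is at most $Ce^2/\vep$ on $I$.

Off $I$ we have $\mu=0$, and the bracket is at most
\[
C\vep^{-1}(\vep\zeta\gamma-w-e)_+^2\le Ce^2/\vep+C\vep\one_{\supp\chi\,\cap\,\{0<w\le C\vep\}} .
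\]
The last set has area at most $C\vep^{1/2}$, by Lemma \ref{lem:basic}(b) on finitely many discs. Altogether,
\[
\mathcal G(v)\le C\big(\|e\|_{H^1}^2+\vep^{-1}\|e\|_{L^2}^2+\vep^{3/2}\big)\la M^{-3}+N^2M^{-5}\la M^{-3}.\qedhere
\]
\end{proof}

\section{Optimality of the rate}

\subsection{A lower bound for all activation functions}

\begin{thm}\label{thm:low}
Suppose that near some point $x_0\in\p I$ with $g(x_0)>0$, the contact set is one side of a smooth curve whose curvature at $x_0$ is not zero. Then there is a constant $c>0$ such that
\[
\|U\zeta-u\|_{H^1(\Omega)}\ge cN^{-3/2}
\]
for every $N\ge1$ and every $U\in H^1(\Omega)$ of the form $\sum_{j=1}^Nh_j(\theta_j\cdot x)$, where the $\theta_j$ are unit vectors and the $h_j$ are arbitrary continuous functions.
\end{thm}

Constants can be absorbed into $h_1$, so this covers the trial functions of both methods.

\begin{proof}
We construct a test function that detects the jump of $\Delta u$ and annihilates $U$.

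\step1 Choose coordinates and $\delta>0$ so that $x_0=0$, $\overline B_{4\delta}\subset\Omega\cap\{g>0\}$, and $I=\{x_2\le\gamma(x_1)\}$ in $B_{4\delta}$, with $\gamma''\ne0$. For $v=u/\zeta$, the function $\Delta v+(g/\zeta)\one_I$ is Lipschitz there. Hence
\[
\p_2\Delta v=\nu+z\quad\text{in }B_{3\delta},
\]
where $z$ is bounded and $\nu$ is a smooth compactly supported density on the curve, equal to $(g/\zeta)\dif x_1$ in $B_{3\delta}$. By van der Corput's lemma, $|\hat\nu(\xi)|\le C|\xi|^{-1/2}$.

Let $\Phi(x)=b(x_1)\,b(\lambda(x_2-\gamma(x_1)))$, where $b\ge0$ is smooth, has small support, and $b(0)=1$. For $\lambda\ge1$,
\[
\supp\Phi\subset B_\delta,\qquad\int\Phi\dif\nu=c_1>0,\qquad\|\Phi\|_{H^l}\le C\lambda^{l-1/2}\quad(l=0,1,2),
\]
with $c_1$ independent of $\lambda$.

\step2 Let $n\ge N$ and $\theta_j=(\cos\vartheta_j,\sin\vartheta_j)$. Consider the complex polynomials of degree at most $n$ that vanish at all the points $e^{2i\vartheta_j}$. Let $(q_l)$ be an orthonormal basis of this space for normalized arc length on the unit circle, and put
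\[
A(\vartheta)=\frac1{n+1}\sum_l|q_l(e^{2i\vartheta})|^2 .
\]
Completing the basis shows that $0\le A\le1$. Moreover $A(\vartheta_j)=0$, and the mean of $1-A$ is at most $N/n$. If $\vartheta$ is the argument of $\xi$, then $|\xi|^{2n}A(\vartheta)$ is a polynomial in $\xi$.

Next let $P_0,\dots,P_{n-1}$ be the real orthonormal polynomials on $(0,\delta)$, extended by zero, and put
\[
Q(\omega)=1-\delta^{-1}\sum_{l<n}\hat P_l(\omega)\hat P_l(-\omega).
\]
This is an even entire function, bounded by $C_ne^{\delta|\operatorname{Im}\omega|}$. For real $\omega$, $\delta Q(\omega)$ is the squared distance in $L^2(0,\delta)$ from $e^{i\omega t}$ to the polynomials of degree less than $n$. Thus $0\le Q\le1$ on $\R$, and $Q$ vanishes to order at least $2n$ at $0$. By Plancherel's identity, $\int_\R(1-Q)=2\pi n/\delta$.

It follows that $\mathfrak m(\xi)=A(\vartheta)Q(|\xi|)$ extends to an entire function on $\mathbb C^2$. Since $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$, it is bounded by $C_n(1+|\xi|)^{2n}e^{\delta|\operatorname{Im}\xi|}$. By the Paley--Wiener--Schwartz theorem, $\hat\Psi=\mathfrak m\hat\Phi$ defines a real function $\Psi\in C_c^\infty(B_{2\delta})$. Its Fourier transform vanishes on each line $\R\theta_j$. Hence $R_{\theta_j}(\p_2\Delta\Psi)=0$ for all $j$, and $\int U\,\p_2\Delta\Psi=0$.

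\step3 On $\R^2$ we have $0\le\mathfrak m\le1$, so $\|\Psi\|_{H^l}\le C\lambda^{l-1/2}$. Also $1-\mathfrak m\le(1-A)+(1-Q)$. By the Cauchy--Schwarz inequality and polar coordinates,
\begin{align*}
\Big|\int(\Phi-\Psi)\dif\nu\Big|
&\le C\big\|(1+|\xi|/\lambda)\hat\Phi\big\|_{L^2}\Big(\int\frac{1-\mathfrak m(\xi)}{|\xi|(1+|\xi|/\lambda)^2}\dif\xi\Big)^{1/2}\\
&\le C\Big(\frac Nn+\frac n\lambda\Big)^{1/2}.
\end{align*}
Furthermore $|\int z\Psi|\le C\lambda^{-1/2}$. These constants do not depend on $n$, $\lambda$ or $U$. Take $n=LN$ and $\lambda=L^2N$, with $L$ a large fixed integer. Then
\[
\frac{c_1}2\le\langle\p_2\Delta v,\Psi\rangle=-\int\p_2(v-U)\,\Delta\Psi\le CN^{3/2}\|v-U\|_{H^1(B_{2\delta})}.
\]
Since $1/\zeta$ is smooth on $\overline B_{2\delta}$, the theorem follows.
\end{proof}

\subsection{Example: a radial problem}
Let $\Omega$ be the unit disc, $f=0$ and $\phi=\frac12-|x|^2$. Let $a\in(0,1)$ solve $a^2(1-2\log a)=\frac12$. Then $u=\phi$ for $|x|\le a$, and $u=-2a^2\log|x|$ for $a\le|x|\le1$. Here $g=4$ and $\Delta u$ jumps across a circle, so the Barron norm of $u$ is infinite. All four theorems above apply. In particular, for Method 2 with $\relu$ and $\vep=N^{-2}$, every network whose cost is within $N^{-3}$ of the infimum satisfies
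\[
cN^{-3/2}\le\|U\zeta-u\|_{H^1(\Omega)}\le C_sN^{-s}\qquad\text{for all }s<3/2 .
\]

\section{Conclusion}
For planar obstacle problems with smooth data, the optimal exponent of $H^1$ approximation by two-layer networks is $3/2$. Neither singular free boundary points nor zeros of $-\Delta\phi-f$ lower it. With sigmoid activations, the minimizers of both cost functions of \cite{ZHH} attain it.

With $\relu$ we have proved the optimal rate for minimizers only for Method 2 and nondegenerate problems. In the remaining cases, Theorem \ref{thm:rate}, \eqref{energy} and \eqref{cea} (with $\vep\le N^{-3}$) give every exponent below $3/4$ for minimizers, and we do not know their exact rate. We also do not know whether the endpoint $s=3/2$ is attained. Our estimates assume exact integration, and they do not say how close gradient descent comes to the infimum.

\end{document}
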